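\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Averaging Makes BFGS Globally Convergent on Nonconvex Functions: The Sharp Threshold for the Two-Phase Quasi-Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BFGS method with a Wolfe line search can fail on nonconvex functions. We prove that the running mean of its updates cannot. The resulting scheme never alters, tests or skips a secant pair. It converges globally for every choice of Wolfe steps, and it is R-superlinear at a nondegenerate minimizer. The running mean is exactly critical: if the two-phase quasi-Newton scheme gives the $k$-th update the weight $a/k$, then global convergence is guaranteed if and only if $a\le1$. Every constant weight fails, even with unit steps in the plane. The proof also gives a sharp convergence criterion for the unmodified BFGS method on nonconvex functions, which involves only the growth of the inverse Hessian approximations.
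\end{abstract}

\section{Introduction}

A quasi-Newton method replaces the Hessian by a matrix $B_k$, which is corrected at each iteration from a step $s$ and the gradient difference $y$ along it. We study such methods for the problem
\[
(P)\qquad \min_{x\in\R^n} f(x),
\]
where $f$ is smooth and bounded below, but not necessarily convex. Global convergence means $\liminf_k\|\nabla f(x_k)\|=0$ from every starting point and every positive definite $B_0$.

For convex $f$, Powell \cite{Powell76} proved that BFGS with a Wolfe line search converges globally. Without convexity this is false, as shown by Dai \cite{Dai02,Dai13}, Mascarenhas \cite{Mas04,Mas14} and, for arbitrary strong Wolfe constants, Diao \cite{Diao}. The known remedies intervene in the update. Li and Fukushima add a multiple of $s$ to $y$ \cite{LF1}, or skip the update when $y^Ts$ is small \cite{LF2}. Yang \cite{Yang} mixes in the identity with a coefficient computed from the data. One may also control the condition number, since Zoutendijk's theorem \cite{NW} gives convergence when $\sum_k(\|B_k\|\|B_k^{-1}\|)^{-1}=\infty$.

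Chakraborty and Panda \cite{CP} introduced a different change. Their two-phase scheme computes the BFGS update $\bar B_k$ of $B_k$ from a trial step, and then steps again from the same point with the matrix
\[
B_{k+1}=\lambda B_k+(1-\lambda)\bar B_k .
\]
They take $\lambda\in(0,1)$ constant and study global and superlinear convergence for uniformly convex $f$.

We show that this averaging alone removes the need for convexity, provided that $\lambda=\lambda_k$ tends to one at the right speed, and we determine that speed.
\begin{enumerate}
\item With $\lambda_k=(k+1)/(k+2)$, the scheme converges globally on nonconvex functions for arbitrary Wolfe steps, and R-superlinearly at nondegenerate minimizers (Theorems \ref{th:global} and \ref{th:super}). We know of no earlier quasi-Newton method with both properties that uses every secant pair unchanged and has no data-dependent safeguard. A simple adaptive weight gives Q-superlinear convergence.
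\item Global convergence fails whenever $\liminf_k k(1-\lambda_k)>1$. For constant $\lambda$ it fails with unit steps on a $C^\infty$ function of two variables (Theorem \ref{th:fail}). Among the weights $1-\lambda_k=a(k+k_1)^{-\theta}$, global and superlinear convergence hold together exactly when $\theta=1$ and $0<a\le1$.
\item The unmodified BFGS method converges on a nonconvex function whenever
\[
\sum_k\frac1{\max_{j\le k}\|B_j^{-1}\|}=\infty ,
\]
with no assumption on $\|B_k\|$ (Theorem \ref{th:crit}). This growth condition cannot be relaxed (Theorem \ref{th:fail}).
\end{enumerate}

The last condition has the form of the trust-region conditions of Powell \cite{Powell84} and Toint \cite{Toint}, with $B_k^{-1}$ in place of $B_k$. Our proofs use the trace and determinant potential of Byrd and Nocedal \cite{BN}, as does \cite{CP}. The new ingredient is a bound on $\|y\|^2/y^Ts$ in terms of $\|B_k^{-1}\|$, which replaces the bound usually supplied by convexity. It rests on the fact that a short step changes the gradient little, which Gilbert and Nocedal \cite{GN} exploited for conjugate gradients. Running means of sampled Hessians are used in \cite{NDM} for another purpose, the removal of noise.

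Section \ref{sec:scheme} states the scheme, Section \ref{sec:conv} proves its convergence, and Section \ref{sec:sharp} gives the counterexamples.

\section{The two-phase scheme with variable weights}\label{sec:scheme}

Write $g_k=\nabla f(x_k)$. Norms are Euclidean or spectral. Fix $0<c_1<c_2<1$. A step $s$ from $x$ is a \emph{Wolfe step} if
\begin{equation}\label{wolfe}
f(x+s)\le f(x)+c_1\nabla f(x)^Ts,\qquad \nabla f(x+s)^Ts\ge c_2\nabla f(x)^Ts .
\end{equation}
Let $B_0$ be symmetric positive definite. The first phase chooses $\bar\alpha_k>0$ so that $s_k$ is a Wolfe step, where
\begin{equation}\label{phase1}
\bar p_k=-B_k^{-1}g_k,\qquad s_k=\bar\alpha_k\bar p_k,\qquad \bar x_k=x_k+s_k,\qquad y_k=\nabla f(\bar x_k)-g_k .
\end{equation}
With weights $\lambda_k\in[0,1]$ and $\gamma_k=1-\lambda_k$, the matrix is updated by
\begin{equation}\label{update}
\bar B_k=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad
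B_{k+1}=\lambda_kB_k+\gamma_k\bar B_k .
\end{equation}
By (\ref{wolfe}), $y_k^Ts_k>0$. Hence these matrices are positive definite and $B_{k+1}\succeq\lambda_kB_k$.

The second phase finds a Wolfe step $\alpha_kp_k$ from $x_k$ along $p_k=-B_{k+1}^{-1}g_k$. We set $x_{k+1}=x_k+\alpha_kp_k$, unless $\bar x_k$ has a lower function value, in which case $x_{k+1}=\bar x_k$. Thus
\begin{equation}\label{better}
f(x_{k+1})\le f(\bar x_k).
\end{equation}
In \cite{CP} an extra hypothesis is imposed in order to obtain (\ref{better}). Here one comparison enforces it.

The theorems of Section \ref{sec:conv} use only (\ref{wolfe})--(\ref{better}). They therefore also cover the one-phase scheme $x_{k+1}=\bar x_k$, which for $\lambda_k=0$ is the classical BFGS method.

Two choices of weights are of special interest. The first is the \emph{running mean}
\begin{equation}\label{mean}
\lambda_k=\frac{k+1}{k+2},\qquad\text{that is,}\qquad B_k=\frac{B_0+\bar B_0+\dots+\bar B_{k-1}}{k+1}.
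\end{equation}
The second is the \emph{adaptive rule}, with any fixed $R>0$,
\begin{equation}\label{adaptive}
\lambda_k=\frac{T_k}{T_k+R},\qquad T_k=\max_{j\le k}\tr(B_0B_j^{-1}).
\end{equation}
Both preserve the affine invariance of BFGS.

\begin{assumption}\label{as}
The function $f$ is continuously differentiable and bounded below. On the level set $\mathcal L=\{x:f(x)\le f(x_0)\}$, its gradient is bounded by $G$ and is Lipschitz continuous with constant $L$.
\end{assumption}

This holds if $\nabla f$ is locally Lipschitz and $\mathcal L$ is bounded. It also holds if $f$ is bounded below and $\nabla f$ is Lipschitz on $\R^n$, because then $\|\nabla f\|^2\le2L(f-\inf f)$. We assume throughout that $g_k\ne0$ for all $k$, since otherwise the scheme stops at a stationary point.

\section{Convergence of the scheme}\label{sec:conv}

Assumption \ref{as} is in force in this section. Put $\omega=1-c_2$, $K=2GL/\omega$ and
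\[
q_k=g_k^TB_k^{-1}g_k,\qquad \delta_k=-g_k^Ts_k,\qquad M_k=\frac{\|y_k\|^2}{y_k^Ts_k},\qquad h_k=\max_{j\le k}\|B_j^{-1}\| .
\]

\begin{lemma}\label{lem:basic}
We have $\sum_k\delta_k\le(f(x_0)-\inf f)/c_1$. Moreover, $y_k^Ts_k\ge\omega\delta_k$, $s_k^TB_ks_k=\delta_k^2/q_k$, and
\begin{equation}\label{basic}
M_k\le K\sqrt{\frac{h_k}{q_k}},\qquad M_k\le\frac{L^2h_k\delta_k}{\omega q_k},\qquad
\delta_k\ge\frac{\omega\|g_k\|^2}{Lh_k\|B_k\|}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{wolfe}) and (\ref{better}), $f(x_{k+1})\le f(\bar x_k)\le f(x_k)-c_1\delta_k$. This bounds the sum and shows that $x_k,\bar x_k\in\mathcal L$. The second Wolfe condition gives $y_k^Ts_k\ge\omega\delta_k$. Since $\delta_k=\bar\alpha_kq_k$, we have $s_k^TB_ks_k=\delta_k^2/q_k$, and so
\[
\|s_k\|^2\le h_k\delta_k^2/q_k .
\]
The two bounds on $M_k$ now follow from $\|y_k\|^2\le2GL\|s_k\|$ and $\|y_k\|^2\le L^2\|s_k\|^2$. The last bound follows from $\omega\delta_k\le y_k^Ts_k\le Lh_k\delta_k^2/q_k$ and $q_k\ge\|g_k\|^2/\|B_k\|$.
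\end{proof}

For positive definite $B$, let $\psi(B)=\tr B-\ln\det B-n$. This function is convex and nonnegative, and a bound on $\psi(B)$ bounds both $B$ and $B^{-1}$. We use the standard identities \cite{BN}
\begin{equation}\label{trdet}
\tr\bar B_k=\tr B_k-\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}+M_k,\qquad
\det\bar B_k=\det B_k\,\frac{y_k^Ts_k}{s_k^TB_ks_k}.
\end{equation}
Here $\|B_ks_k\|^2/s_k^TB_ks_k=\|g_k\|^2/q_k$.

\begin{theorem}\label{th:crit}
We have $\liminf_k\|g_k\|=0$ in each of the following cases.
\begin{enumerate}
\item[(a)] The sequence $\lambda_k$ is nondecreasing and $\|B_k^{-1}\|=O(k)$.
\item[(b)] The weight $\lambda_k=\lambda\in[0,1)$ is constant and $\sum_k1/h_k=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. We apply the potential to the rescaled matrices and set $\psi_k=\psi(B_k/h_k)$. Let $X_k=\epsilon^2/(2h_kq_k)$. Lemma \ref{lem:basic} gives
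\[
\frac{M_k}{h_k}\le\frac K\epsilon\sqrt{2X_k}\le X_k+\frac{K^2}{2\epsilon^2},\qquad
\frac{\|g_k\|^2}{h_kq_k}\ge2X_k,\qquad
\frac{s_k^TB_ks_k}{y_k^Ts_k}\le\frac{\delta_k}{\omega q_k}=X_k\frac{2h_k\delta_k}{\omega\epsilon^2}.
\]
By (\ref{trdet}) and $\ln X_k\le X_k$,
\[
\psi(\bar B_k/h_k)-\psi_k\le\frac{K^2}{2\epsilon^2}-X_k+\ln X_k+\ln\frac{2h_k\delta_k}{\omega\epsilon^2}
\le\ln(C_\epsilon h_k\delta_k),
\]
where $C_\epsilon=2e^{K^2/(2\epsilon^2)}/(\omega\epsilon^2)$. Now use the convexity of $\psi$, and then the inequality $\psi(tB)\le\psi(B)+n\ln(1/t)$ for $0<t\le1$. This gives
\begin{equation}\label{step}
\psi_{k+1}\le\psi_k+\gamma_k\ln(C_\epsilon h_k\delta_k)+n\ln(h_{k+1}/h_k).
\end{equation}
Since $\psi_N\ge0$, summation yields
\begin{equation}\label{key}
\sum_{k<N}\gamma_k\ln(C_\epsilon h_k\delta_k)\ge-\psi_0-n\ln(h_N/h_0).
\end{equation}

(a) Let $\Gamma_N=\sum_{k<N}\gamma_k$. There is a constant $C$ such that
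\begin{equation}\label{hgamma}
\ln(h_N/h_0)\le C(1+\Gamma_N).
\end{equation}
If $\gamma_k>1/2$ for all $k$, this follows from $h_N=O(N)$. Otherwise $\gamma_k\le1/2$ for all large $k$, and for these $k$ we have $h_{k+1}\le h_k/\lambda_k\le e^{2\gamma_k}h_k$.

Suppose first that $\Gamma_N$ is bounded. Then $h_k$ is bounded by (\ref{hgamma}), and $\psi_k$ is bounded by (\ref{step}). Hence $\|B_k\|$ is bounded. By (\ref{basic}), $\delta_k$ is bounded away from zero, which contradicts $\sum\delta_k<\infty$.

Suppose next that $\Gamma_N\to\infty$. Divide (\ref{key}) by $\Gamma_N$, and apply (\ref{hgamma}) and Jensen's inequality. We obtain
\[
\liminf_{N\to\infty}\frac1{\Gamma_N}\sum_{k<N}\gamma_kh_k\delta_k>0 .
\]
Since $\gamma_k$ is nonincreasing, $\gamma_kh_k\le C'(k+1)\gamma_k\le C'\Gamma_{k+1}$ for a constant $C'$. The average above is therefore at most $C'\sum_{k<N}(\Gamma_{k+1}/\Gamma_N)\delta_k$. This tends to zero by dominated convergence, again a contradiction.

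(b) Let $\gamma=1-\lambda$. Since $h_k\le h_N$ for $k<N$, inequality (\ref{key}) gives
\[
(\delta_0\cdots\delta_{N-1})^{1/N}\ge\frac1{C_\epsilon h_N}\exp\Big(-\frac{\psi_0+n\ln(h_N/h_0)}{\gamma N}\Big).
\]
If $h_N\le2^Nh_0$, the right side is at least $c/h_N$, with $c>0$ independent of $N$. Carleman's inequality \cite{HLP} states that $\sum_{N\ge1}(\delta_0\cdots\delta_{N-1})^{1/N}\le e\sum_k\delta_k$. So $1/h_N$ is summable over these $N$. For the remaining $N$ we have $1/h_N<2^{-N}/h_0$. Hence $\sum1/h_N<\infty$, contrary to the hypothesis.
\end{proof}

\subsection{Global and superlinear convergence}

Averaging supplies exactly the one-sided bound that Theorem \ref{th:crit} requires.

\begin{theorem}\label{th:global}
For every $x_0$, every positive definite $B_0$ and every choice of Wolfe steps, the following hold.
\begin{enumerate}
\item[(a)] If $\lambda_k$ is nondecreasing and $\lambda_0\cdots\lambda_{k-1}\ge c/(k+1)$ for some $c>0$, then $\liminf_k\|g_k\|=0$. This includes the running mean (\ref{mean}).
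\item[(b)] The same conclusion holds for the adaptive rule (\ref{adaptive}).
\item[(c)] Let $\gamma_k=a/(k+2)$ with $0<a<1$, and let $0<\epsilon\le1$. Then $\|g_k\|<\epsilon$ for some $k\le C\epsilon^{-(4-2a)/(1-a)^2}$. The constant $C$ depends only on $a$, $c_1$, $c_2$, $G$, $L$, $f(x_0)-\inf f$, $\|B_0\|$ and $\|B_0^{-1}\|$, and not on $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), $B_k\succeq\lambda_0\cdots\lambda_{k-1}B_0$. In case (b), $\lambda_k$ is nondecreasing and $T_{k+1}\le T_k/\lambda_k=T_k+R$. In both cases $\|B_k^{-1}\|=O(k)$, and Theorem \ref{th:crit}(a) applies.

For (c), the inequality $1-at\ge(1-t)^a$ on $[0,1]$ gives $h_k\le h_0(k+1)^a$. Suppose that $\|g_k\|\ge\epsilon$ for all $k<N$, and put $\tau_k=\|B_k\|$. For $k<N$ we have $q_k\ge\epsilon^2/\tau_k$ and $\tau_{k+1}\le\tau_k+\gamma_kM_k$. The first bound in (\ref{basic}) gives
\[
\sqrt{\tau_{k+1}}\le\sqrt{\tau_k}+\frac{K\gamma_k\sqrt{h_k}}{2\epsilon}.
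\]
Summing, we find
\begin{equation}\label{tau}
\tau_k\le C(k+1)^a\epsilon^{-2}\qquad(k\le N).
\end{equation}
For $\epsilon^{-2/(1-a)}\le k<N$ we have $\gamma_kh_k\le h_0\epsilon^2$, so the second bound in (\ref{basic}) gives
\[
\tau_{k+1}\le\tau_k(1+L^2h_0\delta_k/\omega).
\]
The product of these factors is bounded by Lemma \ref{lem:basic}. Together with (\ref{tau}), this shows that $\tau_k\le C\epsilon^{-2/(1-a)}$ for all $k\le N$. The third bound in (\ref{basic}) now yields
\[
\frac{f(x_0)-\inf f}{c_1}\ge\sum_{k<N}\delta_k\ge C^{-1}\epsilon^{2+2/(1-a)}N^{1-a},
\]
which is the required bound on $N$.
\end{proof}

\begin{remark}
For $\gamma_k=a/(k+2)$ with $0<a\le1/2$, even the comparison (\ref{better}) can be dropped, so that $x_{k+1}=x_k+\alpha_kp_k$ always. Indeed, (\ref{tau}) uses only $x_k,\bar x_k\in\mathcal L$. If $\inf_k\|g_k\|>0$, the argument for the third bound in (\ref{basic}), applied to the second phase, gives $f(x_k)-f(x_{k+1})\ge c(k+2)^{-2a}$ for some $c>0$. This is not summable.
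\end{remark}

We next show that vanishing weights still learn the Hessian. The argument adapts those of \cite{DM,BN}.

\begin{theorem}\label{th:super}
Suppose that $x_k\to x^*$ and $\bar x_k\to x^*$, where $\nabla f(x^*)=0$, $\nabla^2f(x^*)$ is positive definite, and $\nabla^2f$ is Lipschitz near $x^*$. Suppose that $c_1<1/2$, and that $\bar\alpha_k=1$ whenever this gives a Wolfe step. Put $F_k=f(x_k)-f(x^*)$. Then, for arbitrary weights, $B_k$ and $B_k^{-1}$ are bounded and
\begin{equation}\label{ratio}
\sum_k\gamma_k\frac{F_{k+1}}{F_k}<\infty .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $\liminf_k k\gamma_k>0$, as for the running mean, then $\|x_k-x^*\|^{1/k}\to0$.
\item[(b)] If $\inf_k\gamma_k>0$, or if the rule (\ref{adaptive}) is used, then $x_k\to x^*$ Q-superlinearly and $F_k\le F_0(C/k)^k$ for some $C$ and all $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
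After a linear change of variables we may assume $\nabla^2f(x^*)=I$. All estimates below are for large $k$. The number $F_k$ is comparable to $\|x_k-x^*\|^2$. Since $f(\bar x_k)\le f(x_k)$, also $\|\bar x_k-x^*\|=O(\sqrt{F_k})$. Hence
\[
\|y_k-s_k\|=O(\sqrt{F_k})\|s_k\|,\qquad \|g_k-(x_k-x^*)\|=O(F_k).
\]
If $v^Ts>0$, write $v=ts+v_\perp$ with $v_\perp^Ts=0$, and define
\[
D(s,v)=\frac{\|v\|^2}{v^Ts}-1-\ln\frac{v^Ts}{\|s\|^2}=(t-1-\ln t)+\frac{\|v_\perp\|^2}{t\|s\|^2}\ge0 .
\]
The quantities $D(s,v)$ and $\|v-s\|^2/\|s\|^2$ are comparable when either is small. In particular $D(s_k,y_k)=O(F_k)$. Let $D_k=D(s_k,B_ks_k)=D(\bar p_k,-g_k)$. By (\ref{trdet}), $\psi(\bar B_k)-\psi(B_k)=D(s_k,y_k)-D_k$. Convexity of $\psi$ then gives
\begin{equation}\label{local}
\psi(B_{k+1})\le\psi(B_k)+\gamma_k(CF_k-D_k).
\end{equation}

Call $k$ good if $D_k\le d_0$, where $d_0>0$ is a small constant. For good $k$ we have $\|\bar p_k+g_k\|=O(\sqrt{D_k})\|\bar p_k\|$, and so $\|\bar p_k\|\le2\|g_k\|$. With $\nu_k=\sqrt{D_k}+\sqrt{F_k}$, Taylor's theorem gives
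\[
\frac{f(x_k+\bar p_k)-f(x_k)}{g_k^T\bar p_k}=\frac12+O(\nu_k),\qquad
\frac{\nabla f(x_k+\bar p_k)^T\bar p_k}{g_k^T\bar p_k}=O(\nu_k),
\]
and $\|x_k+\bar p_k-x^*\|=O(\nu_k\sqrt{F_k})$. If $d_0$ is small enough, the unit step is therefore accepted, and (\ref{better}) gives
\begin{equation}\label{good}
F_{k+1}/F_k\le C(D_k+F_k)\le1/2\qquad(k\text{ good}).
\end{equation}
As $F_k$ is decreasing, it follows that $\sum_{k\text{ good}}F_k<\infty$.

For the other large $k$ we have $CF_k\le d_0/2\le D_k/2$. Summing (\ref{local}) thus shows that $\psi(B_k)$ is bounded and that $\sum\gamma_kD_k<\infty$. Now (\ref{ratio}) follows from (\ref{good}) for good $k$, and from $F_{k+1}/F_k\le1\le D_k/d_0$ for the others.

By the inequality of arithmetic and geometric means,
\[
\Big(\frac{F_N}{F_0}\Big)^{1/N}\le\frac1N\sum_{k<N}\frac{F_{k+1}}{F_k}.
\]
In case (a), the right side tends to zero by (\ref{ratio}) and Kronecker's lemma. Under (\ref{adaptive}), boundedness of $B_k^{-1}$ gives $\inf_k\gamma_k>0$. So in case (b) the ratios $F_{k+1}/F_k$ are summable, which proves both assertions.
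\end{proof}

The bound in (b) has the same form as the local bounds for classical BFGS in \cite{RN,JM}, although our constant depends on the run.

\subsection{Algorithm}

When $\lambda_k>0$, two applications of the Sherman--Morrison formula update $H_k=B_k^{-1}$:
\begin{equation}\label{inverse}
W_k=H_k+\frac{\gamma_k}{\lambda_k}\,\frac{\bar p_k\bar p_k^T}{q_k},\qquad
H_{k+1}=W_k-\frac{\gamma_kW_ky_ky_k^TW_k}{y_k^Ts_k+\gamma_ky_k^TW_ky_k}.
\end{equation}
Apart from the line searches, an iteration therefore costs $O(n^2)$ operations.

\medskip
\noindent\textbf{Algorithm 1.} Given $x_0$ and $\epsilon>0$, set $H_0=I$ and $k=0$. While $\|g_k\|>\epsilon$:
\begin{enumerate}
\item Find a Wolfe step $s_k$ along $\bar p_k=-H_kg_k$, trying the unit step first. Form $\bar x_k$ and $y_k$.
\item Take $\lambda_k$ from (\ref{mean}) or (\ref{adaptive}), and compute $H_{k+1}$ from (\ref{inverse}).
\item Find a Wolfe step $\alpha_kp_k$ along $p_k=-H_{k+1}g_k$.
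\item Let $x_{k+1}$ be the better of $x_k+\alpha_kp_k$ and $\bar x_k$, and increase $k$ by one.
\end{enumerate}

\section{Counterexamples and discussion}\label{sec:sharp}

\begin{theorem}\label{th:fail}
Fix any $0<c_1<c_2<1$. In each case below there are a function satisfying Assumption \ref{as} and a run with $B_0=I$ such that $\|g_k\|\ge1$ for all $k$.
\begin{enumerate}
\item[(a)] The two-phase scheme with any constant $\lambda\in[0,1)$. The function is in $C^\infty(\R^2)$ and has bounded level sets. All step lengths equal one and satisfy the strong Wolfe conditions.
\item[(b)] The two-phase scheme with any prescribed weights such that $\liminf_k k\gamma_k>1$. The function has a Lipschitz gradient and bounded level sets, and the dimension is an absolute constant.
\item[(c)] The classical BFGS method, with $\|B_k^{-1}\|\le\frac52\beta_k$ for any prescribed nondecreasing sequence $\beta_k\ge1$ such that $\sum1/\beta_k<\infty$. The function is in $C^\infty(\R^2)$, and it and each of its derivatives are bounded.
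\end{enumerate}
In (a) and (b), $f(x_k+\alpha_kp_k)<f(\bar x_k)$ for every $k$, so the comparison never intervenes.
\end{theorem}

As in \cite{Dai02,Mas14}, we prescribe the points, values and gradients first and interpolate afterwards. All three constructions use one kind of update, which keeps the matrix diagonal.

\begin{lemma}\label{lem:diag}
For $0<\xi<1$ and $0\le\gamma\le1$, put
\[
\rho=1-\gamma(1-\xi),\qquad \eta=1+\frac{1-\xi}\rho,\qquad A=\sqrt{\frac{\rho+1-\xi}\xi}.
\]
Then $\xi\le\rho\le1$, $\xi\le\xi\eta\le1$ and $1\le A\le\sqrt{2/\xi}$. Let $B=\diag(\mu,1/\mu)$ with $\mu>0$, let $s$ be a nonzero multiple of $(\pm A,\mu)$, and let $y=\diag(\xi\mu,\eta/\mu)s$. Then $y^Ts=\xi\eta\,s^TBs$, and the BFGS update $\bar B$ satisfies
\[
\bar B=\diag(\xi\mu,\eta/\mu),\qquad (1-\gamma)B+\gamma\bar B=\diag\big(\rho\mu,1/(\rho\mu)\big).
\]
\end{lemma}

\begin{proof}
The inequalities follow directly from the definitions. We may take $s=(\pm A,\mu)$, so that $Bs=(\pm A\mu,1)$ and $y=(\pm\xi A\mu,\eta)$. Since $\xi A^2=\eta\rho$ and $\xi(A^2+1)=\rho+1$,
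\[
y^Ts=\mu\eta(\rho+1)=\xi\eta\,s^TBs .
\]
Hence the off-diagonal entries of $Bss^TB/s^TBs$ and $yy^T/y^Ts$ agree, and $\bar B$ is diagonal. The secant equation $\bar Bs=y$ determines its entries. Finally, $1-\gamma+\gamma\xi=\rho$ and $1-\gamma+\gamma\eta=1/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fail}]
In (a) and (b) we shall have a summable positive sequence $\mu_k$, and a constant $\Lambda$ such that $-g_k^Ts_k$ and $-\alpha_kg_k^Tp_k$ are at most $\Lambda\mu_k$. We then prescribe the values
\begin{equation}\label{values}
f(x_k)=2\Lambda t_k,\qquad f(\bar x_k)=2\Lambda t_k-\Lambda\mu_k,\qquad t_k=\sum_{i\ge k}\mu_i .
\end{equation}
The first Wolfe condition then holds in both phases, and $f(x_{k+1})<f(\bar x_k)$.

In both cases the points will form a bounded set. Once an interpolant $f$ is found, we replace it by $\zeta f+(1-\zeta)\|x\|^2$, where $\zeta$ is smooth, compactly supported and equal to one near that set. This makes the level sets bounded. Write $\sigma_k=(-1)^k$, and let $\bar g_k$ denote the gradient prescribed at $\bar x_k$.

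\medskip
\emph{(a) The run.} Apply Lemma \ref{lem:diag} with $\gamma=1-\lambda$ and $\xi\in(1/2,1)$. Let
\[
\mu_k=\rho^k,\qquad e_k=\frac1{k+k_1},\qquad \kappa_k=2+e_k+e_{k+1},
\]
where $k_1$ is large. In coordinates $(u,z)$, set $B_k=\diag(\mu_k,1/\mu_k)$ and
\[
x_k=\Big(\frac{\sigma_kA(1+e_k)}\rho,\ \sum_{i\ge k}\kappa_i\mu_{i+1}\Big),\qquad
g_k=\kappa_k(\sigma_kA\mu_k,\,1),
\]
\[
\bar g_k=\kappa_k\big((1-\xi)\sigma_kA\mu_k,\ 1-\eta\big).
\]
Then $\bar p_k=-\kappa_k(\sigma_kA,\mu_k)$. With $\bar\alpha_k=1$, the pair $(s_k,y_k)$ is as in Lemma \ref{lem:diag}, so (\ref{update}) produces $B_{k+1}$. Hence $p_k=-\kappa_k(\sigma_kA/\rho,\mu_{k+1})$ and $x_{k+1}=x_k+p_k$. The slopes satisfy
\[
\frac{\bar g_k^T\bar p_k}{g_k^T\bar p_k}=1-\xi\eta,\qquad
\frac{g_{k+1}^Tp_k}{g_k^Tp_k}=-\frac{\kappa_{k+1}}{\kappa_k}\,\frac{A^2-\rho}{A^2/\rho+\rho}.
\]
As $\xi\to1$, the numbers $\rho,\eta,A$ tend to one. Since $\kappa_{k+1}\le\kappa_k$, we can fix $\xi$ so that both ratios have absolute value at most $c_2$. The predicted decreases are $O(\mu_k)$, so (\ref{values}) applies.

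\emph{Interpolation.} The first coordinates of $x_k$ and $\bar x_k$, for even and odd $k$, form four sequences. Their limits are $\pm A/\rho$ and $\pm A(2-1/\rho)$, which are distinct because $1/2<\rho<1$. Since $e_{k+1}=e_k/(1+e_k)$, each sequence is a smooth function of $e_k$. The derivative at zero is $\pm A/\rho$ or $\pm A(2-1/\rho)$, and is nonzero.

Take $k_1$ large. By the inverse function theorem there is $\phi\in C^\infty(\R)$ whose value at each of these first coordinates is the prescribed $z$-derivative, namely $\kappa_k$ or $(1-\eta)\kappa_k$. Moreover, for some $c>0$, a first coordinate with index $k$ is at distance at least $ce_k^2$ from all the others.

We seek $f(u,z)=z\phi(u)+\chi(u)$. The remaining conditions prescribe $\chi$ and $\chi'$ at each first coordinate, and the prescribed numbers are $O(\rho^k)$. Multiply the corresponding affine function by a rescaled smooth cutoff of radius $ce_k^2/3$, equal to one near its centre. These terms have disjoint supports, and their $j$-th derivatives are $O(\rho^ke_k^{-2j})$. Their sum $\chi$ is therefore $C^\infty$, which proves (a).

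\medskip
\emph{(b) The run.} Choose $a>1$ with $\gamma_k\ge a/k$ for large $k$. Choose $\xi\in(0,1/2]$ and an even integer $m\ge2$ such that
\[
a'=a(1-\xi)(1-1/m)>1 .
\]
Call $k$ \emph{idle} if $k\equiv-1\pmod m$, and \emph{active} otherwise. For active $k$, take $\rho_k,\eta_k,A_k$ from Lemma \ref{lem:diag} with $\gamma=\gamma_k$. For idle $k$, put $\rho_k=A_k=1$. Let $\mu_0=1$ and $\mu_{k+1}=\rho_k\mu_k$. Then $\xi\mu_k\le\mu_{k+1}\le\mu_k$, and
\[
\ln\mu_k\le-(1-\xi)\sum_{i<k,\ i\text{ active}}\gamma_i\le-a'\ln k+O(1).
\]
So $\mu_k$ is summable.

Since $\mu_k$ may decay slowly, we use extra coordinates to keep the points apart, in the spirit of Whitney's example \cite{W35}. Assouad's embedding theorem \cite{Assouad}, applied to an interval, gives an absolute integer $d$ and a map $\Phi:[0,t_0]\to\R^d$ such that
\[
|t-t'|\le\|\Phi(t)-\Phi(t')\|^2\le C|t-t'| .
\]
Write $k=k^\circ+j$, where $m$ divides $k^\circ$ and $0\le j<m$. For a constant $U\ge3$ to be chosen, put
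\[
u_k=\sigma_k(j+1)U,\qquad w_k=\Phi(t_{k^\circ}),\qquad
\alpha_k=\frac{\rho_k(|u_k|+|u_{k+1}|)}{A_k},\qquad z_k=\sum_{i\ge k}\alpha_i\mu_{i+1}.
\]
In $\R^{d+2}$, define
\[
x_k=(u_k,z_k,w_k),\qquad
g_k=\Big(\sigma_kA_k\mu_k,\ 1,\ \frac{w_k-w_{k+1}}{\alpha_k}\Big),\qquad
B_k=\diag(\mu_k,1/\mu_k,I_d).
\]
The $\alpha_k$ lie between two positive constants. For active $k$ we have $w_{k+1}=w_k$. For idle $k$ we have $\|w_k-w_{k+1}\|^2\le Cm\xi^{-m}\mu_k$.

For active $k$, take $\bar\alpha_k=1/(\xi\eta_k)$ and
\[
\bar g_k=\big((1-1/\eta_k)\sigma_kA_k\mu_k,\ 1-1/\xi,\ 0\big).
\]
Lemma \ref{lem:diag} applies in the first two coordinates. It shows that $\bar g_k^Ts_k=0$ and that (\ref{update}) produces $B_{k+1}$. For idle $k$, take $\bar\alpha_k=2$ and $\bar g_k=-g_k$. Then $\bar g_k^Ts_k>0$ and $y_k=B_ks_k$, so $B_{k+1}=B_k$, as required.

In both cases
\[
p_k=-\Big(\frac{\sigma_kA_k}{\rho_k},\ \mu_{k+1},\ \frac{w_k-w_{k+1}}{\alpha_k}\Big),\qquad x_{k+1}=x_k+\alpha_kp_k .
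\]
Two consecutive indices are never both idle, so
\[
g_{k+1}^Tp_k=\mu_{k+1}(A_kA_{k+1}/\rho_k-1)\ge0 .
\]
Thus the second Wolfe condition holds in both phases. The predicted decreases are $O(\mu_k)$, so (\ref{values}) applies.

Write $\bar x_k=(\bar u_k,\bar z_k,\bar w_k)$. The number $|\bar u_k-u_k|=\bar\alpha_kA_k$ is at least one and is bounded independently of $U$. Also $\bar w_k=w_k$ for active $k$, while $\alpha_k\ge2U$ for idle $k$. We can therefore fix $U$ so large that
\begin{equation}\label{sep}
1\le|\bar u_k-u_k|\le U/3,\qquad \|\bar w_k-w_k\|\le\sqrt{\mu_k}/4\qquad\text{for all }k.
\end{equation}

\emph{Interpolation.} We use the Whitney--Glaeser theorem \cite{W34,Glaeser}. It states that values $f_x$ and vectors $g_x$, given on a subset of Euclidean space, are the values and gradients of a function with Lipschitz gradient if, for some $C$ and all $x,x'$ in the subset,
\begin{equation}\label{whitney}
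\|g_x-g_{x'}\|\le C\|x-x'\|,\qquad |f_{x'}-f_x-g_x^T(x'-x)|\le C\|x-x'\|^2 .
\end{equation}
Divide the points into $2m$ classes, according to the residue of $k$ modulo $m$ and to whether the point is $x_k$ or $\bar x_k$. By (\ref{sep}), points of different classes are at distance at least one. All points and data are bounded, so (\ref{whitney}) holds for such pairs.

Now let $x,x'$ belong to one class, with indices $k<l$ in either order. Put $E=t_k-t_l$, so that $E\ge\mu_k\ge\mu_l$. Since $\mu_i$ is nonincreasing and $l^\circ-k^\circ=l-k$,
\[
\|w_k-w_l\|^2\ge t_{k^\circ}-t_{l^\circ}\ge E .
\]
By (\ref{sep}), $\|x-x'\|\ge\sqrt E/2$. The two gradients have the same $z$-component. Their $u$-components are $O(E)$ and their $w$-components are $O(\sqrt E)$. As $E\le t_0$, this gives the first inequality in (\ref{whitney}).

The two values differ by $O(E)$, and so do the two $z$-coordinates. The $u$-coordinates are bounded. Hence
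\[
|f_{x'}-f_x-g_x^T(x'-x)|=O(E)+O(\sqrt E)\,\|x-x'\|=O(\|x-x'\|^2).
\]
This proves (b).

\medskip
\emph{(c)} Take $\gamma=1$ and $\xi=1/2$ in Lemma \ref{lem:diag}, so that $\rho=1/2$, $\eta=2$ and $A=\sqrt2$. The run consists of rounds. A round starts at an index $k$ with
\[
B=\diag(\mu,1/\mu),\qquad g=(-A\mu,\pm1),\qquad v=-B^{-1}g=(A,\mp\mu).
\]
Initially $\mu=1$ and $x_0=0$.

The first step of the round is $5v$, with new gradient $-g$. It produces
\[
B'=B-\frac35\,\frac{Bvv^TB}{v^TBv}\succeq\frac25B ,
\]
and the next search direction is $-\frac52v$. The second step is $-2v$, with new gradient $g$. It restores $B$.

If $2/\mu>\beta_k$, the round ends here. Otherwise we take a third step $v$, with new gradient $(-A\mu/2,\mp1)$. By Lemma \ref{lem:diag}, this gives a state of the same form with $\mu$ halved. The slope at the end of every step is nonnegative, so the second Wolfe condition holds. By construction, $\|B_i^{-1}\|\le\frac52\beta_i$ for all $i$.

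The sum of $\mu$ over the rounds with three steps is at most two. In every other round $\mu<2/\beta_k$. Each step of a round has $\delta_i\le15\mu$, so $\sum\delta_i<\infty$. The values $f_i=\sum_{j\ge i}\delta_j$ satisfy the first Wolfe condition.

Measure the first coordinate in units of $A$. A round that starts at the integer $r$ visits $r+5$, $r+3$ and possibly $r+4$, and all later new points are at least $r+6$. So the points are at mutual distance at least $A$. Let $\zeta$ be smooth, equal to one near the origin and supported in the disc of radius $1/2$. Then
\[
f(x)=\sum_i\zeta(x-x_i)\big(f_i+g_i^T(x-x_i)\big)
\]
has the required properties.
\end{proof}

Weights that decay too quickly lose superlinear convergence. Suppose that all $\lambda_k>0$ and $\sum\gamma_k<\infty$. Take $f(x)=x^2/2$ on $\R$, $c_1<1/2$ and $B_0=1/(1-c_2)$. Unit steps are accepted, and $B_k-1=\lambda_0\cdots\lambda_{k-1}(B_0-1)$. So the ratio $x_{k+1}/x_k=1-1/B_{k+1}$ has a positive limit.

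Together with Theorems \ref{th:global}--\ref{th:fail}, this classifies all weights of the form $\gamma_k=a(k+k_1)^{-\theta}\in(0,1)$, with $k_1>0$ and $\theta\ge0$. For $\theta=1$, the product $\lambda_0\cdots\lambda_{k-1}$ is of order $k^{-a}$, so Theorem \ref{th:global}(a) applies when $a\le1$. Table \ref{tab} gives the result.

\begin{table}[ht]
\centering
\caption{The two-phase scheme with weights $\gamma_k=a(k+k_1)^{-\theta}$, and with the adaptive rule.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
Weights & Global under Assumption \ref{as} & Local rate guaranteed\\ \hline
$\theta=0$, as in \cite{CP} & no & Q-superlinear\\
$0<\theta<1$ & no & R-superlinear\\
$\theta=1$, $a>1$ & no & R-superlinear\\
$\theta=1$, $0<a\le1$ & yes & R-superlinear\\
$\theta>1$ & yes & not superlinear\\ \hline
Adaptive rule (\ref{adaptive}) & yes & Q-superlinear\\ \hline
\end{tabular}
\end{table}

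The threshold $a=1$ concerns the two-phase scheme with arbitrary steps satisfying (\ref{wolfe}). A particular line search, or a smoother class of functions, might tolerate a larger constant. The iterates in Theorem \ref{th:fail}(c) are unbounded, which Assumption \ref{as} permits. Finally, these are worst-case results, and we make no claim about numerical performance. The running mean forgets a poor initial matrix slowly, because $B_k\succeq B_0/(k+1)$. The rule (\ref{adaptive}) stays close to the BFGS update as long as $T_k$ is small compared with $R$.

\section{Conclusion}

Averaging the BFGS update with the previous matrix is enough to obtain global convergence without convexity while retaining superlinear convergence. The weights can be fixed in advance, and the running mean lies exactly at the boundary between convergence and failure of the two-phase scheme. The reason is that only the growth of $B_k^{-1}$ needs to be controlled. For the same reason, the unmodified BFGS method can fail only if $\sum_k1/\max_{j\le k}\|B_j^{-1}\|$ is finite.

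\end{document}
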